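# A Short Proof of Near Instance-Optimality for PAC Reinforcement Learning in Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tirinzoni, Al-Marjani and Kaufmann showed that their algorithm EPRL finds an $\epsilon$-optimal policy in a deterministic episodic MDP with a sample complexity that nearly matches an instance-dependent lower bound, given by a minimum flow. Their proof splits the run into periods and combines submodular maximization with min-flow–max-cut duality. A separate argument gives the worst-case bound. We derive both guarantees, for the same algorithm and with the same constants, from one inequality that charges an episode to the arcs it visits. A greedy covering estimate is needed only for the first visit to each arc. The argument also removes the multiplicative logarithms from the leading term, and it shows that max-diameter sampling alone is near instance-optimal.

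## 1 Introduction

In probably approximately correct reinforcement learning (PAC RL), an agent explores a Markov decision process (MDP) until it can name a policy that is $\epsilon$-optimal with probability $1-\delta$. The number $\tau$ of episodes it uses is its *sample complexity*. For deterministic transitions and horizon $H$, Tirinzoni, Al-Marjani and Kaufmann [1] determined the instance-dependent complexity up to a factor $H^2$ and logarithms. Their main theorem states that the elimination algorithm EPRL, with max-coverage sampling, satisfies

$$\tau=\widetilde O(\varphi^\star(g)),\qquad g(e)\approx \frac{\sigma^2H^2\log(1/\delta)}{\gamma(e)^2},$$

and also attains the minimax rate. Here $e$ ranges over state-action-stage triplets, $\gamma(e)$ is a sub-optimality gap, and $\varphi^\star(g)$ is the least value of a flow that sends at least $g(e)$ through every $e$.

The proof in [1] tracks the coverage of the MDP throughout the run. It bounds the period in which each triplet is eliminated, bounds the length of each period by submodular maximization, and adds up these lengths using maximum cuts. A simpler technique, the "target trick" of [1, 2], assigns each episode to the least visited triplet on its trajectory. However, it only gives $\tau\lesssim\sum_e g(e)$, which can be $H$ times larger than $\varphi^\star(g)$. Appendix A reviews other related work.

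**Contributions.** We share the cost of an episode among all $H$ triplets on its trajectory. Apart from the time needed to visit each triplet once, this gives

$$\tau\lesssim\frac1H\sum_e g(e).$$

The right-hand side is the average demand of a stage. It is at most $\varphi^\star(g)$ because every flow crosses every stage. Replacing all gaps by $\epsilon$ gives the worst-case bound. The sharing step adapts the *reverse amortization* that Wang and Chen [3] introduced for regret in combinatorial semi-bandits.

We obtain the main theorem of [1] in its explicit form, without periods, elimination times, cuts or submodularity. We also answer the question raised in [1] of whether max-diameter sampling is near instance-optimal. For completeness, we prove correctness and the instance-dependent lower bound as well. The only outside results used in the proofs are Hoeffding's inequality and, for the lower bound, a standard change-of-distribution inequality.

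## 2 Preliminaries

Consider an MDP with $S$ states, $A$ actions, horizon $H$, initial state $s_1$, and known deterministic transitions $f_h$. The available actions may depend on the state and the stage. Let $\mathcal E$ be the set of reachable triplets $e=(s,a,h)$, and let $N:=|\mathcal E|\le SAH$. We view $e$ as an *arc* from the node $(s,h)$ to the node $(f_h(s,a),h+1)$. Each visit to $e$ yields an independent reward from an unknown $\sigma^2$-sub-Gaussian distribution with mean $r(e)$.

We identify a deterministic policy with the *path* of $H$ arcs that it follows from $s_1$, and write $\Pi$ for the set of paths. We assume $|\Pi|\ge2$, since otherwise there is nothing to learn. The return of a path is $V(\pi):=\sum_{e\in\pi}r(e)$. We fix an optimal path $\pi^\star$ and put $V^\star:=V(\pi^\star)$.

**Learning problem.** Let $\epsilon>0$ and $\delta\in(0,1)$. In episode $t$ the agent plays a path $\pi^t$ and observes the rewards of its arcs. Let $n^t(e)$ count the visits to $e$ in the first $t$ episodes. After $\tau$ episodes the agent stops and returns a path $\widehat\pi$. It is $(\epsilon,\delta)$-PAC on a class of MDPs if, on each of them, $\tau<\infty$ almost surely and $\mathbb P(V(\widehat\pi)\ge V^\star-\epsilon)\ge1-\delta$.

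**Minimum flows.** A *flow* is a function $\eta:\mathcal E\to[0,\infty)$ whose inflow equals its outflow at each node of stages $2,\dots,H$. Its *value* is the outflow from $(s_1,1)$. For $c:\mathcal E\to[0,\infty)$, let $\varphi^\star(c)$ be the least value of a flow $\eta\ge c$. The map $\varphi^\star$ is monotone and positively homogeneous, and

$$\frac1H\sum_e c(e)\le\varphi^\star(c)\le\sum_e c(e).\tag{1}$$

The first inequality holds because the arcs of each stage together carry exactly the value of the flow. For the second, route $c(e)$ units along some path through $e$, for each $e$.

## 3 The Complexity of PAC RL in Deterministic MDPs

**Sub-optimality gaps.** Following [1], the *deterministic return gap* of an arc is
$$\overline\Delta(e):=V^\star-\max_{\pi\ni e}V(\pi).$$
Let $\overline\Delta_{\min}$ be the smallest positive gap if the optimal path is unique, and $0$ otherwise. Let $\mathcal Z_h$ be the set of stage-$h$ arcs with gap at most $\epsilon$. Let $\overline\Delta^h_{\min}$ be the smallest positive gap at stage $h$ if $|\mathcal Z_h|=1$ (with $\min\emptyset=\infty$), and $0$ otherwise. For an arc $e$ of stage $h$, put

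$$\gamma(e):=\max\big(\overline\Delta(e),\overline\Delta_{\min},\epsilon\big),\qquad \gamma'(e):=\max\big(\overline\Delta(e),\overline\Delta^h_{\min},\epsilon\big).$$

**Lower bound.** The following result is the benchmark for EPRL. Appendix B proves it by one argument that covers all arcs.

**Theorem 1** ([1, Theorem 1]). *Let $\delta<1/4$, and consider an algorithm that is $(\epsilon,\delta)$-PAC on deterministic MDPs with Gaussian rewards of variance $\sigma^2$. On each such MDP,*

$$\mathbb E[n^\tau(e)]\ge\underline c(e):=\frac{\sigma^2\log(1/4\delta)}{4\gamma'(e)^2}\quad\text{for all }e,\qquad\text{and}\qquad\mathbb E[\tau]\ge\varphi^\star(\underline c).$$

## 4 EPRL and Max-Coverage Sampling

We recall the algorithm of [1]. Its bonuses are

$$b(n):=\sqrt{\frac{2\sigma^2\log(4n^2N/\delta)}{n}},\qquad b(0):=\infty,\qquad b^t(\pi):=\sum_{e\in\pi}b(n^t(e)).$$

Let $\hat r^t(e)$ be the empirical mean reward of $e$, or $0$ if $e$ is unvisited. The confidence bounds on a return are

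$$\overline V^t(\pi):=\sum_{e\in\pi}\hat r^t(e)+b^t(\pi),\qquad \underline V^t(\pi):=\sum_{e\in\pi}\hat r^t(e)-b^t(\pi).$$

**Elimination rule.** EPRL maintains a set $\mathcal E^t$ of *active* arcs, starting from $\mathcal E^0=\mathcal E$. Let $\Pi^t$ be the set of paths contained in $\mathcal E^t$. After episode $t$,

$$\mathcal E^t:=\bigcup\Big\{\pi\in\Pi^{t-1}:\ \overline V^t(\pi)\ge\max_{\pi'\in\Pi}\underline V^t(\pi')\Big\}.\tag{2}$$

**Remark 1.** In [1] this rule is phrased with policies, which may act freely at a state with no active action. The two descriptions agree. By induction, $\mathcal E^t$ is a union of complete paths, so an active policy never reaches such a state while $\mathcal E^t\ne\emptyset$.

**Stopping rule.** Put $D^t:=\max_{\pi\in\Pi^t}b^t(\pi)$. EPRL stops after episode $t$ if $2D^t\le\epsilon$, or if no node has two active outgoing arcs. It returns a maximizer of $\overline V^t$ over $\Pi^t$, or any path if $\Pi^t$ is empty.

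**Sampling rule.** Let $k_t:=1+\min_{e\in\mathcal E^{t-1}}n^{t-1}(e)$, which is non-decreasing in $t$. Let $\bar t$ be the first episode with $k_{\bar t}=k_t$, and put
$$\mathcal U_t:=\{e\in\mathcal E^{\bar t-1}:n^{t-1}(e)<k_t\}.$$
While $k_t=1$, this is the set of all unvisited arcs. *Max-coverage sampling* alternates between two choices, with ties broken arbitrarily:

- For odd $t$, it plays a path of $\Pi$ that contains the most arcs of $\mathcal U_t$.
- For even $t$, it plays a *max-diameter* path, that is, a path $\pi^t\in\Pi^{t-1}$ with $b^{t-1}(\pi^t)=D^{t-1}$.

The *static* variant differs only in the odd episodes. Whenever $k_t$ takes a new value, it splits an integer minimum flow for the indicator of $\mathcal U_t$ into paths, and then plays these paths in turn. We set $C_H:=1+\log H$ for max-coverage sampling and $C_H:=1$ for the static variant.

## 5 Theoretical Guarantees

**Theorem 2** ([1, Theorem 2]). *With any sampling rule under which it stops almost surely, EPRL is $(\epsilon,\delta)$-PAC.*

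Next is the main theorem of [1], in its explicit form. Put $\ell_1:=\log(4N^3/\delta)$, $\ell_2:=\log(4SAH/\delta)$, and

$$g(e):=\frac{32\sigma^2H^2}{\gamma(e)^2}\left(\ell_1+8\log\frac{16\sigma H\ell_1}{\gamma(e)}\right)+2.$$

**Theorem 3** ([1, Theorems 3 and 8]). *With probability at least $1-\delta$, EPRL with either variant of max-coverage sampling satisfies*

$$\tau\le2C_H\Big(1+\max_e\log g(e)\Big)\varphi^\star(g)\tag{3}$$

*and*

$$\tau\le\frac{256\sigma^2SAH^2}{\epsilon^2}\left(\ell_2+4\log\frac{512\sigma^2SAH^2\ell_2}{\epsilon^2}\right)+8SAH+2.\tag{4}$$

We deduce it from a sharper statement. Write $u_+:=\max(u,0)$, and let $\mathbf 1$ be the demand equal to $1$ on every arc. Define

$$W(x):=\sum_{n\ge1}\left(\frac{8H\,b(n)}{x}-1\right)_+,\qquad\lambda:=\min\big(N,\ C_H\varphi^\star(\mathbf 1)\big).$$

The quantity $W(x)$ will bound the total charge to an arc with gap $x$. It is finite because $b(n)\to0$.

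**Theorem 4.** *EPRL with either variant of max-coverage sampling always satisfies $\tau\le2N+\frac{2N}{H}W(\epsilon)$. With probability at least $1-\delta$, it satisfies*

$$\tau\le2\lambda+\frac2H\sum_eW(\gamma(e)).$$

In particular, the algorithm always stops, so Theorem 2 applies. Section 5.3 shows that $W(\gamma(e))\le4g(e)$ and $g\ge1$. Together with (1), this gives

$$\tau\le2C_H\varphi^\star(\mathbf 1)+\frac8H\sum_eg(e)\le(2C_H+8)\,\varphi^\star(g).\tag{5}$$

The same proof applies without any coverage episodes.

**Corollary 1.** *If EPRL plays a max-diameter path in every episode, then it always stops. With probability at least $1-\delta$,*
$$\tau\le N+\frac4H\sum_eg(e)\le N+4\varphi^\star(g).$$

**Remark 2.** In both bounds, the coefficient of $\log(1/\delta)$ is within $O(H^2)$ of that in Theorem 1, on every instance. Indeed, a stage-$h$ arc $e\notin\pi^\star$ has $\overline\Delta^h_{\min}\le\overline\Delta(e)$, and hence $\gamma'(e)\le\gamma(e)$. The $H$ arcs of $\pi^\star$ have the same $\gamma$ as the arc of smallest gap outside $\pi^\star$. Therefore
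$$\frac1H\sum_e\gamma(e)^{-2}\le\frac1H\sum_e\gamma'(e)^{-2}+\max_e\gamma'(e)^{-2}\le2\varphi^\star\big((\gamma')^{-2}\big).$$

### 5.1 Good event and correctness (Proof of Theorem 2)

This subsection follows [1]. Let $\mathcal G$ be the event that $|\hat r^t(e)-r(e)|\le b(n^t(e))$ for all $t$ and $e$. By Hoeffding's inequality and a union bound over arcs and sample sizes,

$$\mathbb P(\mathcal G^c)\le N\sum_{n\ge1}2\exp\left(-\frac{n\,b(n)^2}{2\sigma^2}\right)=\sum_{n\ge1}\frac{\delta}{2n^2}\le\delta.$$

On $\mathcal G$ we have $\underline V^t\le V\le\overline V^t$. Thus $\pi^\star$ passes the test in (2) after every episode and remains active. If the first stopping condition holds, then
$$V^\star\le\overline V^\tau(\pi^\star)\le\overline V^\tau(\widehat\pi)\le V(\widehat\pi)+2D^\tau\le V(\widehat\pi)+\epsilon.$$
If the second holds, then $\pi^\star$ is the only active path, so $\widehat\pi=\pi^\star$. ∎

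### 5.2 Sample complexity (Proof of Theorem 4)

The first lemma is a variant of [1, Lemma 1].

**Lemma 1** (Diameter vs gaps). *Let $1\le t<\tau$. Then $\epsilon\le4D^t$. On $\mathcal G$, moreover, $\gamma(e)\le4D^t$ for all $e\in\mathcal E^t$.*

*Proof.* Since EPRL has not stopped, $\epsilon<2D^t$. Now assume $\mathcal G$, and let $e\in\mathcal E^t$. Some path $\pi\ni e$ passed the test in (2), so

$$V(\pi)+2b^t(\pi)\ge\overline V^t(\pi)\ge\underline V^t(\pi^\star)\ge V^\star-2b^t(\pi^\star).$$

Both $\pi$ and $\pi^\star$ belong to $\Pi^t$, so $\overline\Delta(e)\le4D^t$. Finally, some node has two active outgoing arcs, and one of them lies outside $\pi^\star$. Its gap is at least $\overline\Delta_{\min}$, which gives $\overline\Delta_{\min}\le4D^t$. ∎

The next lemma is the core of the proof. It holds for any sequence of paths.

**Lemma 2** (Charging). *Let $x:\mathcal E\to(0,\infty)$. At most $\frac1H\sum_eW(x(e))$ episodes $t$ satisfy*

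$$\max_{e\in\pi^t}x(e)\le4\,b^{t-1}(\pi^t)<\infty.\tag{6}$$

*Proof.* Condition (6) gives $1\le\sum_{e\in\pi^t}4b(n^{t-1}(e))/x(e)$. Multiply by $2H$ and subtract $H=|\pi^t|$ from both sides:

$$H\le\sum_{e\in\pi^t}\left(\frac{8H\,b(n^{t-1}(e))}{x(e)}-1\right).$$

Now sum over the episodes that satisfy (6). For a fixed arc $e$, the counts $n^{t-1}(e)$ that occur are positive by (6). They are also distinct, because each visit increases the count. Hence the terms of $e$ add up to at most $W(x(e))$. ∎

It remains to count the episodes in which a bonus may be infinite. For this we use the greedy covering argument of Johnson [4] and Lovász [5].

**Lemma 3** (First visits). *At most $\lambda-1$ even episodes have $k_t=1$.*

*Proof.* Put $\varphi:=\varphi^\star(\mathbf 1)$. By (1), $1\le N/H\le\varphi\le N$, so $\lambda\ge1$. Suppose that $k_{2j}=1$. Then $k_t=1$ for all $t\le2j$, and some arc is still unvisited after $j$ odd episodes. It suffices to show that $j+1\le\lambda$.

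The static variant plays from a list of $\varphi$ paths that cover all arcs, so $j+1\le\varphi=\lambda$.

For the other variant, take a flow $\eta\ge\mathbf 1$ of value $\varphi$. Draw a random path by leaving each node along an arc chosen with probability proportional to $\eta$. By induction on the stage, this path contains $e$ with probability $\eta(e)/\varphi\ge1/\varphi$. So if $u\ge1$ arcs are unvisited, the path that contains the most of them contains at least $\max(1,u/\varphi)$.

Consider the potential
$$F(u):=\int_0^u\frac{dv}{\max(1,v/\varphi)},$$
where $u$ is the number of unvisited arcs. The integrand is non-increasing, so each of the $j$ odd episodes lowers the potential by at least $1$. Even episodes do not raise it, and at least $F(1)=1$ remains. Hence
$$j+1\le F(N)=\varphi\big(1+\log(N/\varphi)\big)\le\min\big(N,\ (1+\log H)\varphi\big).\qquad∎$$

*Proof of Theorem 4.* An even episode with $k_t>1$ plays an active path with $b^{t-1}(\pi^t)=D^{t-1}<\infty$. By Lemma 1, it always satisfies (6) with $x\equiv\epsilon$, and on $\mathcal G$ it satisfies (6) with $x=\gamma$. In either case, Lemmas 2 and 3 bound the number of even episodes by
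$$\lambda-1+\frac1H\sum_eW(x(e)).$$
Since $\tau$ is at most twice this number plus one, both claims follow. ∎

*Proof of Corollary 1.* If $k_t=1$, then $D^{t-1}=\infty$, so episode $t$ visits a new arc. There are at most $N$ such episodes. All other episodes satisfy (6), as above. Apply Lemma 2, the bound $W(\gamma(e))\le4g(e)$ proved below, and (1). ∎

### 5.3 Explicit bounds (Proof of Theorem 3)

All that remains is to evaluate $W$. Put $\ell:=\log(4N/\delta)$, and note that $1<\ell\le\min(\ell_1,\ell_2)$.

**Lemma 4.** *If $W(x)>0$, then $W(x)\le4\kappa(x)-2\sqrt{\kappa(x)}$, where*
$$\kappa(x):=\frac{32\sigma^2H^2}{x^2}\left(\ell+4\log\frac{256\sigma^2H^2\ell}{x^2}\right)>0.$$

*Proof.* With $\alpha:=32\sigma^2H^2/x^2$, the $n$-th term of $W(x)$ is the positive part of $2\sqrt{\alpha(\ell+2\log n)/n}-1$. If this term is positive, then $1+2\log n\le2\sqrt n$ gives
$$n<4\alpha(\ell+2\log n)\le8\alpha\ell\sqrt n.$$
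So $\sqrt n<8\alpha\ell$, and $0<\alpha(\ell+2\log n)\le\kappa:=\kappa(x)$. If there are $m\ge1$ positive terms, it follows that

$$W(x)\le\sum_{n=1}^m\big(2\sqrt{\kappa/n}-1\big)\le2\sqrt\kappa\,(2\sqrt m-1)-m\le4\kappa-2\sqrt\kappa.\qquad∎$$

To compare $\kappa$ with $g$, put $z:=16\sigma H\ell_1/\gamma(e)$. Since $256\sigma^2H^2\ell/\gamma(e)^2\le z^2$ and $z^2\log z\ge-1/5$, we have

$$\kappa(\gamma(e))\le g(e)-2,\qquad g(e)\ge2+\frac{z^2\log z}{\ell_1^2}\ge\frac95.\tag{7}$$

Thus $W(\gamma(e))\le4g(e)$, which proves (5). Theorem 4 and Lemma 4 now give (3) and (4) up to numerical constants. Appendix C checks that the stated constants hold too.

## 6 Discussion

**Max-coverage vs max-diameter.** Our proof uses the coverage episodes only until every arc has been seen once. After that, the max-diameter episodes account for the whole guarantee. This is consistent with the experiments of [1], in which max-diameter sampling often did at least as well as max-coverage sampling.

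**The role of minimum flows.** The leading term of (5) depends on the graph only through the gaps. The demands $g$ already carry a factor $H^2$, and at that precision the elementary bound (1) is enough. Finer properties of flows may be needed to narrow the remaining $H^2$ gap to the lower bound, which we do not address.

## Appendix A. Additional Related Work

**Combinatorial semi-bandits.** A deterministic MDP with known transitions is a semi-bandit whose actions are paths. Kveton et al. [6] proved regret bounds that are linear in the size of an action. Wang and Chen [3] simplified that analysis by doubling an inequality and subtracting its left-hand side, so that well-sampled arms are charged nothing. Lemma 2 uses this device to count episodes instead of regret. The clipping technique of [7] is a related idea for MDPs. Pure exploration with semi-bandit feedback is studied in [12, 13], with algorithms based on experimental design and on games.

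**Instance-dependent PAC RL.** In [2], the target trick is applied to an optimistic algorithm. For deterministic MDPs, the resulting bound is within $H^3$ of the lower bound. Later algorithms for stochastic MDPs use experimental design [8], coverage games built on stochastic minimum flows [9], or posterior sampling [10]. A lower bound for that setting appears in [11]. These works concern other algorithms, and we know of no earlier alternative proof of Theorem 3.

## Appendix B. Lower Bound (Proof of Theorem 1)

We use Lemma 1 of [14]. Consider two bandit models whose corresponding arm distributions $\nu_e$ and $\nu'_e$ are mutually absolutely continuous. For every algorithm with an almost surely finite stopping time, and every event $B$ determined at that time,

$$\sum_e\mathbb E[n^\tau(e)]\,\mathrm{KL}(\nu_e,\nu'_e)\ge\mathrm{kl}\big(\mathbb P(B),\mathbb P'(B)\big),\tag{8}$$

where $\mathrm{kl}$ is the binary relative entropy. This applies here because an episode is a sequence of $H$ pulls of arms indexed by $\mathcal E$. As in [1], we perturb a single arc.

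Fix an arc $e$ of stage $h$. If it is the only arc of its stage, then $\underline c(e)=0$. Otherwise put
$$d:=\max_{\pi\not\ni e}V(\pi)-\max_{\pi\ni e}V(\pi).$$
Clearly $d\le\overline\Delta(e)$. Also, $-d$ is at most the smallest gap among the other arcs of stage $h$. That gap equals $\overline\Delta^h_{\min}$ if $\mathcal Z_h=\{e\}$, and is at most $\epsilon$ otherwise. Hence $|d|\le\gamma'(e)$.

Take $\theta>2\gamma'(e)$, so that $\theta>|d|+\epsilon$. If $r(e)$ is raised by $\theta$, every $\epsilon$-optimal path contains $e$. If it is lowered by $\theta$, none does. So each of the events $\{e\in\widehat\pi\}$ and $\{e\notin\widehat\pi\}$ has probability at most $\delta$ in one of the two perturbed MDPs. One of these events has probability at least $1/2$ in the original MDP. Applying (8) to it gives

$$\mathbb E[n^\tau(e)]\,\frac{\theta^2}{2\sigma^2}\ge\mathrm{kl}(1/2,\delta)\ge\frac12\log\frac1{4\delta}.$$

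Letting $\theta\downarrow2\gamma'(e)$ proves the first claim. If $\mathbb E[\tau]<\infty$, the expected counts form a flow of value $\mathbb E[\tau]$, which proves the second. ∎

## Appendix C. The Constants in Theorem 3

**Instance-dependent bound.** Fix $e$, and abbreviate $W=W(\gamma(e))$, $\kappa=\kappa(\gamma(e))$ and $g=g(e)$. We claim that

$$W\le g\,\big(\log g+\tfrac49\big).\tag{9}$$

Since $g>1$, we may assume $W>0$. Lemma 4 gives $W\le4\kappa-5$ if $\kappa\ge25/4$, and $W\le3.2\,\kappa$ otherwise. By (7),
$$W\le\max(4g-13,\ 3.2\,g-6.4).$$
By convexity, $g(\log g+\frac49)\ge(\log q+\frac{13}9)g-q$ for every $q>0$. Taking $q=13$ and $q=6.4$ proves (9), because $\log13+\frac{13}9>4$ and $\log6.4+\frac{13}9>3.2$.

By (7), $\varphi^\star(\mathbf 1)\le\frac59\varphi^\star(g)$. Theorem 4, (9) and (1) now give

$$\tau\le2\Big(\tfrac59C_H+\tfrac49+\max_e\log g(e)\Big)\varphi^\star(g).$$

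This implies (3), since $C_H\ge1$.

**Worst-case bound.** By Theorem 4, $\tau\le2SAH+2SA\,W(\epsilon)$. If $W(\epsilon)>0$, then $2SA\,W(\epsilon)\le8SA\,\kappa(\epsilon)$, which is at most the first term of (4).

If $W(\epsilon)=0$, then $\tau\le2SAH$. With $y:=512\sigma^2SAH^2\ell_2/\epsilon^2$, the first term of (4) equals $2y\log(y)/\ell_2\ge-1$. So (4) holds in this case too. ∎
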